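\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Tight Scattering Moments of Polynomial Depth Determine\\ Typical Graph Signals up to Automorphism}
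\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BLIS module of Xu et al.\ is an injective variant of the geometric scattering transform. The classifier in BLIS-Net, however, sees only the sums of the coefficients over the vertices, and injectivity says nothing about these sums. We prove that, for tight diffusion wavelets on any connected weighted graph, the sums and two supplementary moments determine almost every signal up to an automorphism of the graph. The inverse is Lipschitz at that signal. We also bound the depth. If any signal in the unit ball of $\R^n$ is perturbed by Gaussian noise of size $\tau\le1$, then with probability $1-\varepsilon$ it is determined by the two moments and $n$ suitably chosen sums. On unweighted graphs the depth of these sums is polynomial in $n$ and $\log(1/\tau\varepsilon)$; on weighted graphs it also depends on the spectral gap and the degrees. The same results hold for modulus scattering with tight wavelets that reach the mixing time, and for non-tight polynomial wavelets under a spectral condition satisfied by almost all graphs. Examples show that exceptional signals exist and that the logarithmic term in the depth is necessary.
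\end{abstract}

\section{Introduction}

In signal classification, one observes many functions on the vertices of one graph and must assign a label to each. A common approach uses the geometric scattering transform \citep{gao2019,gama2019,zou2020}, a graph version of the construction of \citet{mallat2012}. The signal passes through a fixed cascade of wavelets and absolute values, each output is summed over the vertices, and a classifier is trained on the sums. Since the cascade is not learned, no amount of training can restore information that it discards.

This concern led \citet{xu2023} to introduce BLIS-Net. They showed that the wavelet modulus can confuse distinct signals, replaced it with a pair of ReLUs, and proved that the resulting BLIS module is bi-Lipschitz. Their theorem concerns the coefficients at the individual vertices, before aggregation. There each layer has a linear left inverse, because $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. The next step of BLIS-Net replaces each vector of coefficients by its sum, and this argument no longer applies. Thus the theorem does not describe what the classifier can see.

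The sums are unchanged by automorphisms of the graph, so at best they determine the orbit of a signal. There are reasons to doubt even this. The network has no parameters that could be chosen generically. On a highly symmetric graph, its filters resolve only a few frequencies. Moreover, sums of piecewise linear functions have a known obstruction to injectivity \citep{amir2023}.

We show that the orbit of a typical signal is nevertheless determined, once two scalars are appended to the sums: the third moment of the signal and the second moment of its finest wavelet coefficients. Our contributions are the following.

\begin{enumerate}
\item For BLIS with tight diffusion wavelets on any connected weighted graph, these features determine almost every signal up to automorphism, with an inverse that is Lipschitz at that signal. They also identify the graph within any fixed countable family of connected graphs of the same size (Theorem \ref{thm: main}).
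\item The depth needed for a randomly perturbed signal is polynomial in the number of vertices, the inverse spectral gap, and the inverse of the least stationary probability. It is logarithmic in the inverse noise level and failure probability (Theorems \ref{thm: main} and \ref{thm: rank}).
\item Exact tightness is not required. The results extend to modulus scattering with tight wavelets of sufficiently large scale, and to dyadic polynomial wavelets on almost all graphs (Proposition \ref{prop: tight}). In all of these cases, the augmented network can approximate every invariant labeling of signals drawn from a density (Corollary \ref{cor: universal}).
\item The restriction to typical signals and the logarithmic growth of the depth cannot be removed (Propositions \ref{prop: exceptional} and \ref{prop: depth}).
\end{enumerate}

\section{Background}

\subsection{Notation and Preliminaries}

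Let $G$ be a connected, undirected, weighted graph on $V=\{1,\ldots,n\}$, $n\geq2$, with adjacency matrix $A$, degree vector $\mathbf d=A\one$, and $D=\diag(\mathbf d)$. Signals are vectors $\x\in\R^n$. The group $\Aut(G)$ consists of the permutation matrices $\Pi$ with $\Pi A\Pi^\top=A$.

We use the lazy random walk $P=\frac12(I+AD^{-1})$, which is the diffusion matrix in the experiments of \citet{xu2023}. Its stationary distribution is $\bpi=\mathbf d/\one^\top\mathbf d$, and we set $\pi_*=\min_v\pi_v$. The matrix $P$ is self-adjoint for the inner product
\[
\langle\x,\y\rangle_\pi=\sum_{v}\frac{x_vy_v}{\pi_v},
\qquad\text{whose norm satisfies}\qquad
\|\x\|_2\le\|\x\|_\pi\le\pi_*^{-1/2}\|\x\|_2 .
\]
The spectrum of $P$ lies in $[0,1]$. The eigenvalue $1$ is simple, with unit eigenvector $\bpi$, and $\langle\x,\bpi\rangle_\pi=\one^\top\x$. We write $\lambda<1$ for the second largest eigenvalue. Logarithms are natural.

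\subsection{Graph Wavelets}

A \emph{filter bank} is a list of functions $f_0,\ldots,f_{J+1}:[0,1]\to\R$ such that $f_j(1)=0$ for $j\le J$, $f_{J+1}(1)=1$, and $f_0$ is strictly decreasing. The matrices $F_j=f_j(P)$ with $j\le J$ are the wavelets, and $F_{J+1}$ is the low-pass filter. Note that $\one^\top F_j=f_j(1)\one^\top$ and that $\ker F_0$ is spanned by $\bpi$.

Given integer scales $0=s_0<s_1=1<\cdots<s_{J+1}$, the \emph{polynomial wavelets} $\mathcal W^{(2)}_J$ are defined by
\[
f_j(t)=t^{s_j}-t^{s_{j+1}}\quad(0\le j\le J),\qquad f_{J+1}(t)=t^{s_{J+1}} .
\]
The \emph{tight wavelets} $\mathcal W^{(1)}_J$ are defined by the square roots of these functions, and satisfy $\sum_jf_j^2=1$ \citep{perlmutter2023,xu2023}. The scales are \emph{dyadic} if $s_j=2^{j-1}$ for $j\ge1$.

\subsection{Scattering, BLIS, and Aggregation}

We treat the two networks together. A \emph{letter} is a pair $\alpha=(j,\sigma)$, consisting of a filter index $j\in\mathcal J$ and an activation $\sigma$.
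\begin{itemize}
\item For \emph{BLIS}, $\mathcal J=\{0,\ldots,J+1\}$, and $\sigma$ is either $\sigma_1(t)=\max(t,0)$ or $\sigma_2(t)=\max(-t,0)$.
\item For \emph{modulus scattering}, $\mathcal J=\{0,\ldots,J\}$ and $\sigma(t)=|t|$.
\end{itemize}
A \emph{path} $p$ is a finite word in the letters, and $|p|$ is its length. Its prefixes include $\emptyset$ and $p$. The coefficients and their sums are
\[
U[\emptyset]\x=\x,\qquad U[p\alpha]\x=\sigma(F_jU[p]\x),\qquad S[p]\x=\one^\top U[p]\x ,
\]
where $\sigma$ acts entrywise. BLIS-Net keeps only the sums in its last layer. These determine all earlier sums, since $S[p]=S[p\,(J+1,\sigma_1)]-S[p\,(J+1,\sigma_2)]$.

The two \emph{supplementary moments} are
\[
\mu_2(\x)=\sum_v(F_0\x)_v^2,\qquad \mu_3(\x)=\sum_vx_v^3 .
\]
They are first-order and zeroth-order scattering moments of the kind used by \citet{gao2019}. For BLIS-Net, they are two additional inputs to the classifier. For a finite set $Q$ of paths, let
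\[
\M_Q(\x)=\big((S[p]\x)_{p\in Q},\ \mu_2(\x),\ \mu_3(\x)\big).
\]
We write $\M_m$ when $Q$ consists of all paths of length at most $m$, and $\M_Q^{G'}$ when the same filter bank is used on another graph $G'$. The map $\M_Q$ is continuous and invariant under $\Aut(G)$.

\section{Identifying Signals after Aggregation}

\subsection{Nearly Tight Networks}

Our hypothesis is that the filters can be rescaled to form a nearly tight frame on the signals of sum zero. The rescaling is used only in the proof.

\begin{definition}\label{def: tight}
Let $\theta>0$. The network is \emph{$\theta$-tight} on $G$ if there are weights $a_j\ge0$, $j\in\mathcal J$, such that every eigenvalue $t\ne1$ of $P$ satisfies
\begin{equation}\label{eqn: tight}
1\ \le\ \sum_{j\in\mathcal J}a_jf_j(t)^2\ \le\ 1-\theta+\pi_*\sum_{j=0}^Ja_jf_j(t)^2 .
\end{equation}
\end{definition}

These inequalities imply $1-\pi_*\le1-\theta$, so $\theta\le\pi_*$. For a given graph and filter bank they can be checked by linear programming. The next result, proved in Appendix \ref{prf: tight}, gives three cases where they hold.

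\begin{proposition}\label{prop: tight}
Let $s=s_{J+1}$ be the largest scale.
\begin{enumerate}
\item[(a)] BLIS with $\mathcal W_J^{(1)}$ is $\theta$-tight on every connected graph, for all $J$ and all scales, with $\theta=\pi_*(1-\lambda^s)$.
\item[(b)] If $\lambda^s\le\pi_*/2$, then modulus scattering with $\mathcal W_J^{(1)}$ is $(\pi_*/2)$-tight.
\item[(c)] Suppose that $|t-\frac12|^3\le\pi_*/90$ for every eigenvalue $t\neq1$ of $P$. Then both networks, with $\mathcal W_J^{(2)}$, dyadic scales, and $J\ge2$, are $(\pi_*/3)$-tight. The proportion of unweighted graphs on $V$ that are connected and satisfy this condition tends to $1$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{The Main Theorem}

We state the result in the style of smoothed analysis \citep{spielman2004}: the signal is arbitrary apart from a small random perturbation. Fix a countable family $\mathcal G$ of connected weighted graphs on $V$ that contains $G$. For instance, $\mathcal G$ may consist of $G$ and all connected unweighted graphs on $V$. No tightness is assumed on the other members.

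\begin{theorem}\label{thm: main}
Suppose that the network is $\theta$-tight on $G$. Let $\|\x_0\|_2\le1$, let $\tau,\varepsilon\in(0,1]$, and let $\x=\x_0+\tau\g$, where $\g$ is a standard Gaussian vector. Suppose that
\begin{equation}\label{eqn: depth}
m\ \ge\ \frac{14}{\theta}\Big(n^2+n\log\frac1\theta+\log\frac1{\tau\varepsilon}\Big).
\end{equation}
Then, with probability at least $1-\varepsilon$, there is a set $Q$ of $n$ paths of length at most $m$, depending on $\x$, with the following properties.
\begin{enumerate}
\item[(i)] If $G'\in\mathcal G$ has adjacency matrix $A'$, $\y\in\R^n$, and $\M_Q^{G'}(\y)=\M_Q(\x)$, then $\y=\Pi\x$ and $A'=c\,\Pi A\Pi^\top$ for a permutation matrix $\Pi$ and some $c>0$. In particular, if $G'=G$ then $\Pi\in\Aut(G)$.
\item[(ii)] There is a finite constant $C_\x$ such that
\[
\min_{\Pi\in\Aut(G)}\|\y-\Pi\x\|_2\le C_\x\,\|\M_Q(\y)-\M_Q(\x)\|_2\qquad\text{for all }\y\in\R^n .
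\]
\end{enumerate}
Both properties then hold for $\M_m$ as well. For Lebesgue almost every $\x\in\R^n$, they hold at some finite depth.
\end{theorem}

The competing signal $\y$ is unrestricted. The number of features, $n+2$, is within two of the dimension of the signal space.

For a connected unweighted graph, $\pi_*\ge n^{-2}$. The first nonzero eigenvalue of the normalized Laplacian, which is $2(1-\lambda)$, is at least $1/(\mathrm{diam}(G)\,\one^\top\mathbf d)\geq n^{-3}$ \citep[Lemma 1.9]{chung1997}. Hence tight BLIS has $\theta\ge1/(2n^5)$, and the required depth is polynomial in $n$ and $\log(1/\tau\varepsilon)$ on every such graph. On a regular graph with $\lambda^s\le\frac12$, it is $O(n^3+n\log(1/\tau\varepsilon))$.

Earlier uniqueness theorems for scattering use more than one sum per path. \citet{mallat2015} recover a signal from the entire modulus of its Cauchy wavelet transform, and \citet{xu2023} use the coefficients at every vertex. The closest precedent we know for aggregated features is due to \citet{cheng2016}. They recover almost every signal from $2^J$ different Haar scattering networks of depth $J$, built from specially interlaced pairings of the vertices. Theorem \ref{thm: main} concerns one network, which is prescribed by the graph and invariant under all of its automorphisms.

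Orbits can also be separated by other means. Message-passing networks do so for signals with distinct entries when their aggregation functions are injective \citep{xu2019}, and \citet{amir2023} construct such functions from analytic activations and generic weights. Polynomial invariants \citep{bandeira2023} and max filters \citep{cahill2022} use knowledge of the group. Here the cascade is fixed and piecewise linear, and the group is never computed.

\subsection{From Full Rank to Global Uniqueness}\label{sec: masks}

The proof of Theorem \ref{thm: main} has a local and a global part. To state them, we record where the activations are switched on. For a signal $\x$, a path $p$, and a letter $\alpha=(j,\sigma)$, define the \emph{mask} $E_{p,j}(\x)$ to be the diagonal matrix whose $v$-th entry is $1$ if $(F_jU[p]\x)_v>0$ and $0$ otherwise. For a diagonal $0/1$ matrix $E$, let $\Gamma_\alpha(E)$ be $E$, $E-I$, or $2E-I$, according as $\sigma$ is $\sigma_1$, $\sigma_2$, or $|\cdot|$. Set
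\begin{equation}\label{eqn: L}
L_{\emptyset,\x}=I,\qquad L_{p\alpha,\x}=\Gamma_\alpha\big(E_{p,j}(\x)\big)F_jL_{p,\x},\qquad \ell_{p,\x}=\one^\top L_{p,\x}.
\end{equation}
Then $U[p]\x=L_{p,\x}\x$ and $S[p]\x=\ell_{p,\x}\x$. The masks that enter $L_{p,\x}$ are the \emph{masks of $\x$ along $p$}. We say that a set $Q$ of $n$ paths \emph{resolves} $\x$ if the row vectors $\ell_{p,\x}$, $p\in Q$, are linearly independent.

\begin{theorem}\label{thm: rank}
Under the hypotheses of Theorem \ref{thm: main}, with probability at least $1-\varepsilon$, the signal $\x$ is resolved by $n$ paths of length at most $m$.
\end{theorem}

This is the main step, and its proof is in Appendix \ref{prf: rank}. Suppose that no sum responds to the directions in a subspace $N$. Within a translate of $N$, all signals with this defect have the same masks. An energy estimate then confines them to an exponentially small set. The difficulty is that $N$ depends on the signal, and there are too many candidates for a direct union bound. We use Helly's theorem to reduce the dimension of $N$ by one, choosing among only $8^nm$ alternatives, and then iterate.

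\begin{theorem}\label{thm: global}
For either network and any filter bank, there is a Borel null set $Z\subset\R^n$ such that, if $\x\notin Z$ and $Q$ resolves $\x$, then conclusions (i) and (ii) of Theorem \ref{thm: main} hold.
\end{theorem}

The proof is in Appendix \ref{prf: global}. It shows that any competitor with the same sums is the image of $\x$ under one of countably many invertible matrices. The cubic moment forces this matrix to be a permutation, and the quadratic moment forces it to respect the graph. The supplementary moments play no other role. Indeed, on the complete graph all invariant polynomials of degree at most three are functions of just three power sums.

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $\Omega_m$ be the Borel set of signals outside $Z$ that are resolved by paths of length at most $m$. By Theorem \ref{thm: global}, (i) and (ii) hold on $\Omega_m$. By Theorem \ref{thm: rank}, $\mathbb P(\x\in\Omega_m)\ge1-\varepsilon$. The sets $\Omega_m$ increase and the Gaussian density is positive, so letting $\varepsilon\to0$ shows that $\bigcup_m\Omega_m$ has full Lebesgue measure.
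\end{proof}

\subsection{Consequences for Classification}

A classifier built on aggregated features is invariant under $\Aut(G)$. For signals drawn from a density, this is its only limitation. The proof is in Appendix \ref{prf: universal}.

\begin{corollary}\label{cor: universal}
Suppose that the network is $\theta$-tight on $G$. Let $\nu$ be an absolutely continuous probability measure on $\R^n$, and let $\chi:\R^n\to\{1,\ldots,k\}$ be a Borel labeling that is invariant under $\Aut(G)$. For every $\varepsilon>0$, there are a depth $m$ and a ReLU network with one hidden layer that predicts $\chi(\x)$ from $\M_m(\x)$ with $\nu$-probability at least $1-\varepsilon$.
\end{corollary}

\section{Examples}

Both examples hold for $\mathcal W_J^{(1)}$ and $\mathcal W_J^{(2)}$, with any $J$ and any scales. They are verified in Appendix \ref{prf: examples}.

\subsection{Exceptional Signals}

BLIS sends the positive and negative parts of a signal down separate branches. Aggregation can therefore erase their relative position, which the modulus may retain.

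\begin{proposition}\label{prop: exceptional}
On the complete bipartite graph $K_{4,4}$, with the two sides separated by a bar, let
\[
\x=(2,0,-2,0\mid1,1,-1,-1),\qquad \y=(2,0,-1,-1\mid1,1,-2,0).
\]
No automorphism maps $\x$ to $\y$. For BLIS, $\M_m(\x)=\M_m(\y)$ for all $m$. For modulus scattering, a sum of depth three separates $\x$ from $\y$.
\end{proposition}

Thus Theorem \ref{thm: main} cannot hold for every signal. The example also shows that the expressive advantage of the BLIS module over scattering does not always survive aggregation.

\subsection{Signals that Require Large Depth}

The next example adapts the observation of \citet[Proposition 4.1]{amir2023} that, within a linear region, a sum sees only the center of mass of its inputs.

\begin{proposition}\label{prop: depth}
On the complete graph $K_5$, for either network, there is $\kappa\in(0,1)$ such that the following holds for every $m\ge1$. Almost every $\x$ with $\|\x-\e_5\|_2<\kappa^m$ lies on a nonconstant curve along which $\M_m$ is constant.
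\end{proposition}

For $\x_0=\e_5$, identification therefore fails with probability at least $c\min(1,\kappa^m/\tau)^5$, where $c>0$ is absolute. For small $\varepsilon$, the depth must then be at least a constant multiple of $\log(1/\tau\varepsilon)$, as in \eqref{eqn: depth}.

\section{Conclusion and Future Work}

We have shown that, for nearly tight networks, the aggregated coefficients and two supplementary moments determine a typical signal up to the symmetries of the graph. For tight BLIS this holds on every connected graph, at a depth given by \eqref{eqn: depth}.

Three questions remain open. First, we do not know whether the supplementary moments can be omitted for diffusion wavelets. Second, our results for $\mathcal W_J^{(2)}$ cover almost all graphs, but not all graphs. Tightness is used only through Lemma \ref{lem: energy}, so a substitute for that lemma would extend them. Third, our depth is far larger than the three layers used in practice, the set $Q$ is chosen from exponentially many paths, and $C_\x$ is not explicit. Improving these points would be a step towards efficient inversion algorithms.

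\begin{thebibliography}{99}

\bibitem[Amir et~al.(2023)]{amir2023}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In \emph{NeurIPS}, 2023.

\bibitem[Bandeira et~al.(2023)]{bandeira2023}
A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Applied and Computational Harmonic Analysis}, 66, 2023.

\bibitem[Cahill et~al.(2022)]{cahill2022}
J.~Cahill, J.~W. Iverson, D.~G. Mixon, and D.~Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.

\bibitem[Cheng et~al.(2016)]{cheng2016}
X.~Cheng, X.~Chen, and S.~Mallat. Deep Haar scattering networks. \emph{Information and Inference}, 5, 2016.

\bibitem[Chung(1997)]{chung1997}
F.~R.~K. Chung. \emph{Spectral Graph Theory}. American Mathematical Society, 1997.

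\bibitem[F\"uredi and Koml\'os(1981)]{furedi1981}
Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica}, 1, 1981.

\bibitem[Gama et~al.(2019)]{gama2019}
F.~Gama, A.~Ribeiro, and J.~Bruna. Diffusion scattering transforms on graphs. In \emph{ICLR}, 2019.

\bibitem[Gao et~al.(2019)]{gao2019}
F.~Gao, G.~Wolf, and M.~Hirn. Geometric scattering for graph data analysis. In \emph{ICML}, 2019.

\bibitem[Leshno et~al.(1993)]{leshno1993}
M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6, 1993.

\bibitem[Mallat(2012)]{mallat2012}
S.~Mallat. Group invariant scattering. \emph{Communications on Pure and Applied Mathematics}, 65, 2012.

\bibitem[Mallat and Waldspurger(2013)]{mallat2013}
S.~Mallat and I.~Waldspurger. Deep learning by scattering. arXiv:1306.5532, 2013.

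\bibitem[Mallat and Waldspurger(2015)]{mallat2015}
S.~Mallat and I.~Waldspurger. Phase retrieval for the Cauchy wavelet transform. \emph{Journal of Fourier Analysis and Applications}, 21, 2015.

\bibitem[Matou\v{s}ek(2002)]{matousek2002}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Perlmutter et~al.(2023)]{perlmutter2023}
M.~Perlmutter, A.~Tong, F.~Gao, G.~Wolf, and M.~Hirn. Understanding graph neural networks with generalized geometric scattering transforms. \emph{SIAM Journal on Mathematics of Data Science}, 5, 2023.

\bibitem[Spielman and Teng(2004)]{spielman2004}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 2004.

\bibitem[Xu et~al.(2023)]{xu2023}
C.~Xu, L.~Goldman, V.~Guo, B.~Hollander-Bodie, M.~Trank-Greene, I.~Adelstein, E.~De~Brouwer, R.~Ying, S.~Krishnaswamy, and M.~Perlmutter. BLIS-Net: classifying and analyzing signals on graphs. arXiv:2310.17579, 2023.

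\bibitem[Xu et~al.(2019)]{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem[Zou and Lerman(2020)]{zou2020}
D.~Zou and G.~Lerman. Graph convolutional neural networks via scattering. \emph{Applied and Computational Harmonic Analysis}, 49, 2020.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of Proposition \ref{prop: tight}}\label{prf: tight}

\begin{proof}
For $\mathcal W_J^{(1)}$ we have $\sum_{j\le J}f_j(t)^2=1-t^s$ and $f_{J+1}(t)^2=t^s$. Taking all $a_j=1$ proves (a).

When the low-pass filter is absent or has weight zero, \eqref{eqn: tight} asks that $W(t)=\sum_{j\le J}a_jf_j(t)^2$ satisfy $W(t)\ge1$ and $(1-\pi_*)W(t)\le1-\theta$. For (b), take all $a_j=(1-\pi_*/2)^{-1}$. Then $1\le W(t)\le(1-\pi_*/2)^{-1}$, and the claim follows from $1-\pi_*\le(1-\pi_*/2)^2$.

For (c), the first three wavelets are $1-t$, $t-t^2$, and $t^2-t^4$. With $t=\frac12+u$, direct expansion gives
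\[
W_0(t)\coloneqq3f_0^2+8f_1^2+16f_2^2=\tfrac{29}{16}-20u^3-26u^4+16u^5+80u^6+64u^7+16u^8 .
\]
Since $|u|\le\frac12$, we have $|W_0(t)-\frac{29}{16}|\le52|u|^3$. Hence $|\frac{16}{29}W_0(t)-1|\le30|u|^3\le\pi_*/3$ at every eigenvalue $t\ne1$. Take $W=\frac{16}{29}W_0/(1-\pi_*/3)$. Then $W(t)\ge1$ and
\[
(1-\pi_*)W(t)\le\frac{(1-\pi_*)(1+\pi_*/3)}{1-\pi_*/3}\le1-\frac{\pi_*}3 .
\]

Finally, let $G$ be a uniformly random unweighted graph on $V$. With probability tending to one, it is connected, all of its degrees are $(1+o(1))n/2$, and $A-\frac12\one\one^\top$ has operator norm $O(\sqrt n)$ \citep{furedi1981}. Then $D^{-1/2}AD^{-1/2}$ is within $O(n^{-1/2})$ of a positive semidefinite matrix of rank one. By Weyl's inequality, all of its eigenvalues except the largest are $O(n^{-1/2})$. Thus $|t-\frac12|^3=O(n^{-3/2})$, whereas $\pi_*=(1+o(1))/n$.
\end{proof}

\section{Proof of Theorem \ref{thm: rank}}\label{prf: rank}

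We use three lemmas. The first two are proved in Appendices \ref{prf: masks} and \ref{prf: energy}.

\begin{lemma}\label{lem: masks}
Let $N$ be a subspace of $\R^n$, let $X$ be a translate of $N$, and for a path $p$ let
\[
K(p)=\{\x\in X:\ \ell_{q,\x}\text{ vanishes on }N\text{ for every prefix }q\text{ of }p\}.
\]
All points of $K(p)$ have the same masks along $p$, and the same sum $S[q]$ for each prefix $q$ of $p$. Moreover, $K(p)$ is convex.
\end{lemma}

\begin{lemma}\label{lem: energy}
Suppose that the network is $\theta$-tight. If $\x$ and $\y$ have the same masks along every path of length $m$, and $S[p]\x=S[p]\y$ whenever $|p|\le m$, then
\[
\|\x-\y\|_\pi\le(1-\theta)^{m/2}\big(\|\x\|_\pi+\|\y\|_\pi\big).
\]
\end{lemma}

Fix $m\ge1$ and $r>0$. Let $B$ be the closed Euclidean ball of radius $r$ about the origin, and put
\[
\eta=2r\,\pi_*^{-1/2}(1-\theta)^{m/2},\qquad T=8^nm .
\]
The third lemma says that, outside a thin slab, some functional from a short list is nonzero on $N$. The length of the list is linear in $m$, although the number of paths is exponential in $m$.

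\begin{lemma}\label{lem: list}
Suppose that the network is $\theta$-tight, and let $X$ be a translate of a subspace $N\neq\{0\}$. There are a point $\y\in X$, a vector $\z\in N$ with $\|\z\|_2=1$, and a set $\mathcal L$ of at most $T$ linear functionals, none vanishing identically on $N$, with the following property. If $\x\in X\cap B$ and $|\z^\top(\x-\y)|>\eta$, then $\ell_{q,\x}\in\mathcal L$ for some path $q$ with $|q|\le m$.
\end{lemma}

\begin{proof}
Let $K=B\cap\bigcap_{|p|=m}K(p)$. By Lemma \ref{lem: masks}, any two points of $K$ satisfy the hypotheses of Lemma \ref{lem: energy}. So the Euclidean diameter of $K$ is at most $\eta$. Choose $\y\in K$, or any $\y\in X$ if $K$ is empty, and choose any unit vector $\z\in N$. The convex sets
\[
C_\pm=\{\x\in X\cap B:\ \pm\z^\top(\x-\y)>\eta\}
\]
are disjoint from $K$.

Helly's theorem states that a finite family of convex sets in $\R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection \citep[Chapter 1]{matousek2002}. Apply it to $\{C_+\cap K(p)\}_{|p|=m}$ and to $\{C_-\cap K(p)\}_{|p|=m}$. We obtain a set $\mathcal P$ of at most $2n+2$ paths of length $m$ such that each $\x\in C_+\cup C_-$ lies outside $K(p)$ for some $p\in\mathcal P$.

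For such $\x$ and $p$, let $q$ be the shortest prefix of $p$ for which $\ell_{q,\x}$ does not vanish on $N$. If $q=\emptyset$, then $\ell_{q,\x}=\one^\top$. Otherwise $q=q'\alpha$ with $\alpha=(j,\sigma)$ and $\x\in K(q')$. By Lemma \ref{lem: masks}, the matrix $L=L_{q',\x}$ is the same for all $\x\in K(q')$. Thus $\ell_{q,\x}=\one^\top\Gamma_\alpha(E)F_jL$ is determined by $q$ and one of the $2^n$ masks $E$. Let $\mathcal L$ be the set of functionals $\ell_{q,\x}$ that arise in this way. Then $|\mathcal L|\le1+(2n+2)m2^n\le T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: rank}]
For $\x\in\R^n$, let $N_\x=\bigcap_{|q|\le m}\ker\ell_{q,\x}$. The signal $\x$ is resolved by paths of length at most $m$ exactly when $N_\x=\{0\}$. For a subspace $N$, define
\[
Y(N)=\{\x\in B:\ N_\x\cap N\ne\{0\}\}.
\]
This is a Borel set, because $N_\x$ depends only on finitely many masks. For a translate $X$ of $N$, let $\gamma_X$ be the Gaussian measure on $X$ that is centered at the orthogonal projection of $\x_0$ and has variance $\tau^2$ in each direction of $N$. We claim that, for every $N$ of dimension $d$ and every translate $X$ of $N$,
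\begin{equation}\label{eqn: induction}
\gamma_X\big(Y(N)\cap X\big)\le\beta_d\coloneqq\frac\eta\tau\sum_{i=0}^{d-1}T^i .
\end{equation}

If $d=0$, then $Y(N)$ is empty. Let $d\ge1$, and take $\y$, $\z$, and $\mathcal L$ from Lemma \ref{lem: list}. The slab $H=\{\x\in X:|\z^\top(\x-\y)|\le\eta\}$ has measure at most $2\eta/(\tau\sqrt{2\pi})\le\eta/\tau$. If $\x\in Y(N)\cap X$ lies outside $H$, then $N_\x\subseteq\ker\ell$ for some $\ell\in\mathcal L$. Therefore
\[
Y(N)\cap X\ \subseteq\ H\cup\bigcup_{\ell\in\mathcal L}Y(N\cap\ker\ell).
\]
For each $\ell\in\mathcal L$, the subspace $N'=N\cap\ker\ell$ has dimension $d-1$. By Fubini's theorem, $\gamma_X$ is an average of the measures $\gamma_{X'}$ over the translates $X'\subset X$ of $N'$. The inductive hypothesis thus gives $\gamma_X(Y(N')\cap X)\le\beta_{d-1}$. Hence $\gamma_X(Y(N)\cap X)\le\eta/\tau+T\beta_{d-1}=\beta_d$, which proves \eqref{eqn: induction}.

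Now take $N=X=\R^n$ and $r=2\sqrt{2n/\varepsilon}$. Since $r\ge1+\sqrt{2n/\varepsilon}$, Markov's inequality for $\|\g\|_2^2$ gives $\mathbb P(\x\notin B)\le\varepsilon/2$. Using $\beta_n\le\eta T^n/\tau$ and $\theta\le\pi_*$, we obtain
\[
\mathbb P\big(N_\x\ne\{0\}\big)\le\frac\varepsilon2+\frac4\tau\sqrt{\frac{2n}{\varepsilon\theta}}\ 8^{n^2}m^ne^{-\theta m/2}.
\]
Maximizing over $m$ shows that $m^ne^{-\theta m/4}\le(4n/(e\theta))^n$. So the second term is at most $\varepsilon/2$ provided that
\[
\frac{\theta m}4\ge\log\big(8\sqrt{2n}\big)+n^2\log8+n\log\frac{4n}e+\Big(n+\frac12\Big)\log\frac1\theta+\log\frac1\tau+\frac32\log\frac1\varepsilon .
\]
For $n\ge2$, the first three terms on the right are at most $0.7n^2$, $2.1n^2$, and $0.6n^2$, respectively. The inequality therefore follows from \eqref{eqn: depth}.
\end{proof}

\section{Proof of Theorem \ref{thm: global}}\label{prf: global}

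\begin{proof}
\emph{The exceptional set.} Call a matrix \emph{admissible} if it is a product
\[
\Gamma_{\alpha_k}(E_k)F'_{j_k}\cdots\Gamma_{\alpha_1}(E_1)F'_{j_1},\qquad k\ge0,
\]
where $\alpha_i$ is a letter with filter index $j_i$, the $E_i$ are arbitrary diagonal $0/1$ matrices, and the $F'_j$ are the filters of one graph in $\mathcal G$. Let $\mathcal A$ be the set of $n\times n$ matrices each of whose rows is $\one^\top L$ for an admissible $L$. Both collections are countable. Let $Z$ be the union of the following sets:
\begin{enumerate}
\item the kernels of the nonzero rows of the matrices $F_jL$, with $L$ admissible;
\item the subspaces $\Lambda^{-1}(\operatorname{range}\Lambda')$, with $\Lambda\in\mathcal A$ invertible and $\Lambda'\in\mathcal A$ singular;
\item the zero sets of those polynomials
\begin{equation}\label{eqn: polys}
\bu\mapsto\mu_3(R\bu)-\mu_3(\bu),\qquad \bu\mapsto\|F_0'R\bu\|_2^2-\|F_0\bu\|_2^2
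\end{equation}
that are not identically zero, where $R=(\Lambda')^{-1}\Lambda$ for invertible $\Lambda,\Lambda'\in\mathcal A$, and $F_0'$ belongs to a graph in $\mathcal G$.
\end{enumerate}
This is a countable union of closed null sets. Let $\x\notin Z$ be resolved by $Q$, and let $\Lambda\in\mathcal A$ be the invertible matrix with rows $\ell_{p,\x}$, $p\in Q$.

\emph{Proof of (i).} Suppose that $\M_Q^{G'}(\y)=\M_Q(\x)$. Applying \eqref{eqn: L} to $\y$ on $G'$ gives $\Lambda'\y=\Lambda\x$ for some $\Lambda'\in\mathcal A$. Since $\x$ avoids the sets of type 2, $\Lambda'$ is invertible, and so $\y=R\x$ with $R=(\Lambda')^{-1}\Lambda$. Both polynomials in \eqref{eqn: polys} vanish at $\x$. Since $\x$ avoids the sets of type 3, they vanish identically.

Taking the Hessian of the first gives $R^\top\diag(R\bu)R=\diag(\bu)$ for all $\bu$. With $\bu=R^{-1}\e_v$, this says that the outer product of the $v$-th row of $R$ with itself is diagonal. So each row has at most one nonzero entry. As $R$ is invertible, each row and each column has exactly one. Comparing the coefficients of the cubes shows that these entries equal $1$. Thus $R$ is a permutation matrix.

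Relabel $G'$ so that $R=I$. The second identity then reads $(F_0')^\top F_0'=F_0^\top F_0$. The kernels of these two matrices are spanned by the stationary distributions of $G'$ and $G$, so the distributions coincide. Let $\Delta=\diag(\bpi)$. Both $F_0$ and $F_0'$ are self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\pi$. Hence $F_0\Delta$ and $F_0'\Delta$ are symmetric positive semidefinite matrices, and
\[
(F_0\Delta)^2=\Delta F_0^\top F_0\Delta=\Delta(F_0')^\top F_0'\Delta=(F_0'\Delta)^2 .
\]
By uniqueness of the positive semidefinite square root, $F_0=F_0'$. Since $f_0$ is injective on $[0,1]$, the two graphs have the same lazy random walk, so $A'(D')^{-1}=AD^{-1}$. Equality of the stationary distributions gives $D'=cD$ for some $c>0$, and hence $A'=cA$. Undoing the relabeling proves (i). If $G'=G$, comparing total edge weights gives $c=1$.

\emph{Proof of (ii).} Since $\x$ avoids the sets of type 1, each row of $F_jL_{q,\x}$ is either zero or nonzero at $\x$. By induction along the paths in $Q$, their masks are constant on a neighborhood of $\x$. On this neighborhood,
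\[
\|\M_Q(\y)-\M_Q(\x)\|_2\ge\|\Lambda(\y-\x)\|_2\ge\|\y-\x\|_2/\|\Lambda^{-1}\|_2 .
\]
By invariance, the required inequality holds on an open neighborhood of the orbit of $\x$.

Next, $\mu_2$ vanishes only on multiples of $\bpi$, and $\mu_3(\bpi)>0$. So $\mu_2+|\mu_3|$ has a positive minimum $c'$ on the unit sphere. By homogeneity, $\mu_2(\y)+|\mu_3(\y)|\ge c'\|\y\|_2^2$ whenever $\|\y\|_2\ge1$. This gives the inequality outside a large closed ball. The remaining $\y$ form a compact set disjoint from the orbit. There $\|\M_Q(\y)-\M_Q(\x)\|_2$ is continuous and, by (i), positive, so it is bounded below.
\end{proof}

\section{Proof of Corollary \ref{cor: universal}}\label{prf: universal}

\begin{proof}
Let $\Omega_m$ be as in the proof of Theorem \ref{thm: main}. By absolute continuity, $\nu(\Omega_m)>1-\varepsilon$ for some $m$. By inner regularity, there are compact sets $C_i\subseteq\Omega_m\cap\chi^{-1}(i)$ whose union has measure at least $1-\varepsilon$. The compact sets $\M_m(C_i)$ are pairwise disjoint, by Theorem \ref{thm: global} and the invariance of $\chi$. So there is a continuous map into $\R^k$ that equals $\e_i$ on $\M_m(C_i)$ for each $i$. ReLU networks with one hidden layer approximate continuous functions uniformly on compact sets \citep{leshno1993}. For an approximation with error less than $\frac12$ in each coordinate, the largest output gives the correct label on $\bigcup_iC_i$.
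\end{proof}

\section{Proofs of Propositions \ref{prop: exceptional} and \ref{prop: depth}}\label{prf: examples}

\begin{proof}[Proof of Proposition \ref{prop: exceptional}]
The values $2$ and $-2$ lie on the same side in $\x$ and on opposite sides in $\y$, so no automorphism maps one to the other. A signal with sum zero on each side is an eigenvector of $P$ with eigenvalue $\frac12$. Hence each $F_j$ multiplies both $\x$ and $\y$ by $f_j(\frac12)>0$. Now $\sigma_1(\x)=\sigma_1(\y)$, and exchanging the two sides maps $\sigma_2(\x)$ to $\sigma_2(\y)$. So for every nonempty BLIS path $p$, the vectors $U[p]\x$ and $U[p]\y$ differ by an automorphism. Since $\y$ is a rearrangement of $\x$, the values of $S[\emptyset]$, $\mu_2$, and $\mu_3$ also agree.

For modulus scattering, let $\alpha=(0,|\cdot|)$ and $c=f_0(\frac12)\in(0,1)$. Both $|\x|-\one$ and $|\y|-\one$ have sum zero on each side, so
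\[
U[\alpha\alpha]\x=c^2(1,1,1,1\mid0,0,0,0),\qquad U[\alpha\alpha]\y=c^2(1,1,0,0\mid0,0,1,1).
\]
After subtracting $\frac{c^2}2\one$, these are eigenvectors of $P$ with eigenvalues $0$ and $\frac12$, respectively. Since $f_0(0)=1$, we get $S[\alpha\alpha\alpha]\x=4c^2\ne4c^3=S[\alpha\alpha\alpha]\y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: depth}]
On $K_5$, the only eigenvalue of $P$ other than $1$ is $\frac38$. Let $c_j=f_j(\frac38)\in(0,1)$, and write $\bar u$ for the average of the entries of $\bu$. Then
\[
F_j\bu=c_j(\bu-\bar u\one)\quad(j\le J),\qquad F_{J+1}\bu=c_{J+1}\bu+(1-c_{J+1})\bar u\one .
\]
Put $\kappa=\frac15\min\{c_0,\ldots,c_{J+1},1-c_{J+1}\}$. Let $\bu=(a,a,a,a,b)$ with $a,b\ge0$, and call $|a-b|$ its gap. For $j\le J$, we have $F_j\bu=\frac{c_j}5(b-a)(-1,-1,-1,-1,4)$. The entries of $F_{J+1}\bu$ are at least $(1-c_{J+1})|a-b|/5$. So every entry of every $F_j\bu$ has absolute value at least $\kappa|a-b|$. Moreover, each letter other than $(J+1,\sigma_2)$ produces a vector of the same form, with gap at least $\kappa|a-b|$.

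Start from $\e_5$, and follow a path that has not yet used the letter $(J+1,\sigma_2)$. In the first $m$ layers, all inputs to the activations then have absolute value at least $\kappa^m$. Each layer is non-expansive in $\|\cdot\|_2$, so the signs of these inputs are constant on the ball $\|\x-\e_5\|_2<\kappa^m$. A path that uses $(J+1,\sigma_2)$ gives zero throughout this ball.

Thus each $S[p]$ with $|p|\le m$ is linear on the ball. It is also invariant under permutations of the first four vertices, so it depends only on $x_1+\cdots+x_4$ and $x_5$. Consequently, on the ball, $\M_m$ is a function of $x_5$ and the three power sums $\sum_{v\le4}x_v^i$, $i=1,2,3$. When $x_1,\ldots,x_4$ are distinct, these power sums have a Jacobian of rank three, by the Vandermonde determinant. The implicit function theorem gives the required curve.
\end{proof}

\section{Proof of Lemma \ref{lem: masks}}\label{prf: masks}

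\begin{proof}
Let $\x,\y\in K(p)$, so that $\z=\y-\x\in N$. We show by induction that their masks agree along each prefix of $p$. Suppose that they agree along $q$, and that $q\alpha$ is a prefix of $p$, with $\alpha=(j,\sigma)$. Write $L=L_{q,\x}=L_{q,\y}$, $\h=F_jL\x$, and $\h'=F_jL\y$. Let $E$ and $E'$ be the masks marking the positive entries of $\h$ and $\h'$. For each of the three activations, $\Gamma_\alpha(E')-\Gamma_\alpha(E)=c(E'-E)$ with $c\in\{1,2\}$. Since $\ell_{q\alpha,\x}$ and $\ell_{q\alpha,\y}$ both vanish at $\z$,
\[
0=\ell_{q\alpha,\y}\z-\ell_{q\alpha,\x}\z=c\sum_v(E'_{vv}-E_{vv})(h'_v-h_v).
\]
If $E'_{vv}\ne E_{vv}$, then either $h'_v>0\ge h_v$ or $h_v>0\ge h'_v$, and in both cases the $v$-th term is strictly positive. All other terms are zero. Therefore $E=E'$, which completes the induction. It follows that $S[q]\y-S[q]\x=\ell_{q,\x}\z=0$ for every prefix $q$.

Finally, the conditions $h_v>0$ and $h_v\le0$ are preserved by convex combinations. By another induction along $p$, every point of the segment from $\x$ to $\y$ has the same masks along $p$ as $\x$. It therefore has the same functionals as $\x$, and so belongs to $K(p)$.
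\end{proof}

\section{Proof of Lemma \ref{lem: energy}}\label{prf: energy}

The first half of the proof uses the fact that a nonnegative vector has a definite share of its energy in its mean. This idea comes from the energy decay estimates of \citet{mallat2013} and \citet{zou2020}. The second half shows that the difference of the two signals does not decay in this way.

\begin{proof}
For $\bu\in\R^n$, let $\bu^\circ=\bu-(\one^\top\bu)\bpi$ and
\[
\Var(\bu)=\|\bu^\circ\|_\pi^2=\|\bu\|_\pi^2-(\one^\top\bu)^2 .
\]
Since $F_j$ is self-adjoint and has $\bpi$ as an eigenvector, $\Var(F_j\bu)=\|F_j\bu^\circ\|_\pi^2$. For a path $p$ with filter indices $j_1,\ldots,j_k$, put $a_p=a_{j_1}\cdots a_{j_k}$, using the weights of Definition \ref{def: tight}. Below, $\sum_\sigma$ runs over the activations of the network.

\emph{The weighted variance decays.} Let $\h=F_j\bu$ and $b_i=\one^\top\sigma_i(\h)\ge0$ for $i=1,2$. For both networks,
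\[
\sum_\sigma\Var(\sigma(\h))\le\|\h\|_\pi^2-b_1^2-b_2^2 .
\]
The right side is at most $\|\h\|_\pi^2-(b_1-b_2)^2=\Var(\h)$, and we use this bound when $j=J+1$. We also have $\|\h\|_\pi^2\le\|\h\|_2^2/\pi_*\le(b_1^2+b_2^2)/\pi_*$. So the right side is at most $(1-\pi_*)\|\h\|_\pi^2$, which equals $(1-\pi_*)\Var(\h)$ when $j\le J$. Expanding $\bu^\circ$ in eigenvectors of $P$ and applying the upper bound in \eqref{eqn: tight}, we obtain
\[
\sum_{j\in\mathcal J}a_j\sum_\sigma\Var\big(\sigma(F_j\bu)\big)
\le\sum_{j\in\mathcal J}a_j\|F_j\bu^\circ\|_\pi^2-\pi_*\sum_{j=0}^Ja_j\|F_j\bu^\circ\|_\pi^2
\le(1-\theta)\Var(\bu).
\]
Iterating gives, for every $\bu$,
\begin{equation}\label{eqn: decay}
\sum_{|p|=m}a_p\Var(U[p]\bu)\le(1-\theta)^m\|\bu\|_\pi^2 .
\end{equation}

\emph{The difference does not decay.} Let $\z_p=U[p]\x-U[p]\y$. By hypothesis, $\one^\top\z_p=0$ for $|p|\le m$. If $|p|<m$ and $\alpha=(j,\sigma)$, the two signals share the mask $E=E_{p,j}$, so $\z_{p\alpha}=\Gamma_\alpha(E)F_j\z_p$. For both networks this gives $\sum_\sigma\|\z_{p(j,\sigma)}\|_\pi^2=\|F_j\z_p\|_\pi^2$. Since $\z_p$ is orthogonal to $\bpi$, the lower bound in \eqref{eqn: tight} gives $\sum_{j\in\mathcal J}a_j\|F_j\z_p\|_\pi^2\ge\|\z_p\|_\pi^2$. By induction,
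\[
\|\x-\y\|_\pi^2\le\sum_{|p|=m}a_p\|\z_p\|_\pi^2=\sum_{|p|=m}a_p\big\|(U[p]\x)^\circ-(U[p]\y)^\circ\big\|_\pi^2 .
\]
The triangle inequality and \eqref{eqn: decay}, applied to $\x$ and to $\y$, complete the proof.
\end{proof}

\end{document}
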